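# Instance-optimal adaptive sampling for argmin confidence sets when the optimum is not isolated

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $n$ simulation runs is spread adaptively over $k$ alternatives in order to obtain a small confidence set for the minimizer. For normal errors with a common known variance we construct one rule that uses $(1+\epsilon)n$ runs and has expected set size at most $(1+\epsilon)(u+\kappa)$ for every objective function. Here $u$ is the least expected size attainable with $n$ runs by any valid adaptive rule tailored to that function up to the labels of the alternatives. The term $\kappa$ counts alternatives very near the optimum. It is polylogarithmic in $nk$ if the optimality gaps grow polynomially with the rank, but can equal $k$ if the optimum is isolated. With the same slack, $u$ is the value of an optimal stopping problem for a single alternative. For isolated optima we show that no rule can match $u$ everywhere, even with a small multiple of $n\log\log k$ runs.

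**Key words:** Discrete Stochastic Optimization, Subset Selection, Sampling Strategy, Compound Decisions, Optimal Stopping.

## 1 Introduction

Consider a finite set $S=\{1,\dots,k\}$ of alternatives and the problem

$$\left\|\begin{array}{l}\text{Minimize } F_i\\ \text{for } i\in S,\end{array}\right.$$

where $F=(F_i)_{i\in S}$ is accessible only by simulation. We assume that the runs at $i$ are independent $N(F_i,1)$ observations. Write $F^*=\min_iF_i$ and $\Delta_i=F_i-F^*$. The $j$-th smallest values are $F_{[j]}$ and $\Delta_{[j]}$.

A *rule* chooses each observation in the light of the previous ones, possibly at random, and finally reports a set $\hat S\subseteq S$. It has *budget* $n$ if it never takes more than $n$ observations. Fix $\alpha\in(0,1/2]$. A rule is *valid* if

$$\mathbf P_F\{i\in\hat S\}\ge1-\alpha\qquad\text{for every }F\in\mathbf R^k\text{ and every minimizer }i\text{ of }F.$$

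Futschik and Pflug (1996) asked how the observations should be allocated so that $\hat S$ is small. If $F$ is known up to a permutation $\pi$ of the labels, the best possible performance is the value $u(F,n)$ of

$$\left\|\begin{array}{l}\text{Minimize } \frac1{k!}\sum_\pi\mathbf E_{\pi F}|\hat S|\\ \text{over all valid rules with budget } n.\end{array}\right.\tag{1}$$

Both the allocation and the form of the confidence set are free in (1). We ask whether a single rule, ignorant of $F$, can attain this value.

Futschik and Pflug considered sets of the type of Gupta (1965), with $k$ fixed and $n\to\infty$. They characterized the deterministic proportions with the best exponential rate and proposed a rule that learns them. Glynn and Juneja (2004) developed this approach for point selection under general distributions. For point selection it is now known that no rule attains these rates everywhere (Carpentier and Locatelli (2016), Degenne (2023), Goldberger (2026)). Learning the proportions can even destroy exponential decay (Li and Wan (2026)). Moreover, this limit describes budgets so large that $\hat S$ rarely contains a wrong alternative. Confidence sets are needed most when many alternatives cannot be told from the best, the situation stressed by Ho, Sreenivas and Vakili (1992).

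The closest instance-wise results concern exact identification at a fixed confidence level. Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026) proved the gap-entropy conjecture of Chen and Li (2016). It determines the optimal label-averaged sample size up to constant factors. For large $k$, Li, Fan and Hong (2025) obtain the optimal order of the budget for point selection. Kim and Ramdas (2025) construct locally minimax argmin confidence sets from a non-adaptive sample.

We show that for (1) the constant factor can be made $1+\epsilon$, at the price of an additive term that is small when the optimum is not isolated. The bound is non-asymptotic and holds for all $F$ and $n$. In particular it covers budgets much larger than $k$ and sets much smaller than $k$, where observations must be spread over many scales of precision. To our knowledge no earlier result determines the leading constant in (1).

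The main step shows that, up to the same error, an arbitrary adaptive rule does no better than one sequential test applied to each alternative separately. Without adaptive sampling, such comparisons belong to compound decision theory (Hannan and Robbins (1955), Greenshtein and Ritov (2009), Han and Niles-Weed (2024)). Separate sequential tests have been studied under independent priors, for example by Wang et al. (2017). In (1) the values are fixed, and the rule may use what it learns at one alternative to steer the sampling at all others.

## 2 Nearly optimal sampling

A *test* observes i.i.d. $N(\theta,1)$ variables $X_1,X_2,\dots$, stops at a possibly randomized time $\tau\ge0$, and decides *keep* or *drop*. It has *horizon* $T$ if $\tau\le T$. Put

$$K(\theta)=\mathbf P_\theta\{\text{keep}\},\qquad D(\theta)=\mathbf P_\theta\{\text{drop}\},\qquad M(\theta)=\mathbf E_\theta\tau .$$

Let $v(F,n)$ be the value of the one-alternative problem

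$$\left\|\begin{array}{l}\text{Minimize (over tests) } \sum_iK(F_i)\\ \text{such that } \sum_iM(F_i)\le n,\quad D(F^*)\le\alpha .\end{array}\right.\tag{2}$$

Since tests can be mixed, $v$ is convex and nonincreasing in $n$.

For $n\ge1$, $\epsilon\in(0,1)$ and a constant $c>0$ define

$$\eta=c\epsilon,\qquad L=5\log(nk/\eta),\qquad\Lambda=L/\eta,\qquad r=\lceil\Lambda^{11}\rceil,$$

$$\kappa=\#\{i:\Delta_i\le\Lambda\,\Delta_{[r]}\},$$

with $\kappa=k$ if $r\ge k$.

**Theorem 1** *There is a constant $c=c(\alpha)>0$ with the following property. For all $k,n,\epsilon$, the rule of Section 4 is valid, has budget $(1+\epsilon)n$, and satisfies, for every $F\in\mathbf R^k$,*

$$\mathbf E_F|\hat S|\le(1+\epsilon)\big[\min\{u(F,n),v(F,n)\}+\kappa\big].\tag{3}$$

*Moreover,*

$$v(F,(1+\epsilon)n)\le(1+\epsilon)\,[u(F,n)+\kappa].\tag{4}$$

If $\Delta_{[j]}$ is proportional to $(j-1)^{1/\beta}$ up to fixed factors, then $\kappa=O(r\Lambda^\beta)$, which is polylogarithmic in $nk$.

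**Corollary 1** *Consider a sequence of problems with $n\ge2$ along which $v(F,n/2)=O(v(F,n))$, and $\kappa=o(v(F,n))$ for each fixed $\epsilon$. Then $u(F,n)/v(F,n)\to1$. The rule of Theorem 1, run with total budget $n$, has expected size at most $(1+O(\epsilon)+o(1))\,u(F,n)$.*

**Proof.** By convexity, $|v(F,sn)-v(F,n)|\le2|s-1|\,v(F,n/2)$ for $s\ge1/2$. Use (4), and use (3) with $n/(1+\epsilon)$ in place of $n$, which does not increase $\kappa$. Then let $\epsilon\to0$. □

We record three standard facts.

* **(F1)** Shifting the mean of one alternative by $x$ changes by at most $|x|\sqrt T$ the probability of any event that involves only its first $T$ observations and data independent of that alternative.
* **(F2)** The Kullback–Leibler divergence caused by this shift is $x^2/2$ times the expected number of observations at that alternative (Kaufmann, Cappé and Garivier (2016), Lemma 1 and its proof).
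* **(F3)** By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with mean $\mu$ lies within $\eta\mu+\Lambda$ of $\mu$ with probability at least $1-2e^{-L}$.

Suppose that a test has $K(\theta_0)\ge1/2$ and $K(\theta)\le1/4$. Then $\mathbf P\{\tau\ge1\}\ge1/4$, and together with (F2) and Pinsker's inequality this gives

$$M(\theta)\ge\tfrac14\max\{1,(\theta-\theta_0)^{-2}\}.\tag{5}$$

**Remark 1** Let $\Delta_i=(i-1)/k$ and $k\le n\le k^{2-\gamma}$ with $\gamma>0$ fixed. Then $v(F,n)\asymp k^2/n$.

For the lower bound, if $\sum_iK(F_i)=m$, then (5) applies to all but $4m$ alternatives, so $n\ge\frac14k^2\sum_{4m<j<k}j^{-2}$. For the upper bound, let $T$ be a power of two. Inspect at the times $t=2^{-j}T$, and drop when $\sum_{s\le t}(X_s-F^*)>\sqrt{2t\log(2^{j+1}/\alpha)}$. If $\Delta\le1$ and $T\Delta^2$ exceeds a large constant, then $K(F^*+\Delta)\le e^{-T\Delta^2/8}$ and $M(F^*+\Delta)=O(\Delta^{-2}\log(T\Delta^2))$. Summing gives size $O(1+k/\sqrt T)$ and cost $O(T+k\sqrt T)$. Now take $\sqrt T\asymp n/k$.

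Hence Corollary 1 applies. In contrast, (F1) shows that every valid set based on equal allocation has expected size at least of order $k\sqrt{k/n}$.

When the best alternative stands alone, $\kappa$ can equal $k$, and (3) says nothing. Some loss is then unavoidable.

**Theorem 2** *There is an absolute constant $c_0>0$ such that for all $k\ge k_0(\alpha)$ there is an $n\le k(\log k)^2$ with the following property. Every valid rule with budget $c_0\,n\log\log k$ satisfies*

$$\mathbf E_F|\hat S|\ge\exp\!\big(\tfrac13\sqrt{\log k}\big)\,u(F,n)\qquad\text{for some }F.$$

Since $u\ge1/2$, the term $\kappa$ in (3) cannot be replaced by any power of $\log(nk)$, even if both factors $1+\epsilon$ are replaced by large constants.

**Remark 2** We do not prove that a factor of order $\log\log k$ suffices for all $F$. Unequal or unknown variances are not covered. The exponent 11 has not been optimized, and it makes Theorem 1 informative only for very large $k$.

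## 3 The one-alternative problem

Theorem 1 is trivial if $r\ge k$. In Sections 3 and 4 we assume $r<k$, so that $\kappa\ge r$. Constants in $O(\cdot)$ depend only on $\alpha$. We take $c$ small, which also makes $L$ large. Put $\delta=e^{-L}$. Terms of order $n^2k^3\delta$ are then at most $\eta$.

A *guard* is a pair $(f,T)$ with $f$ real and $T$ an integer, $1\le T\le n$. A *crossing* occurs at time $t$ if $\sum_{s\le t}(X_s-f)>\sqrt{2Lt}$. Let $\sigma$ be the minimum of $T$ and the first crossing time. The normal tail bound gives

$$\mathbf P_\theta\{\text{a crossing up to time }T\}\le T\delta\qquad(\theta\le f),\tag{6}$$

$$\mathbf P_\theta\{\text{no crossing at time }t\}\le\delta\qquad\big(\theta>f,\ t\ge8L/(\theta-f)^2\big).\tag{7}$$

The *record* is $(X_1,\dots,X_\sigma)$, with the last entry replaced by a symbol $\dagger$ if it causes a crossing. A test is *guarded* if it uses only the record and drops on seeing $\dagger$. Any test of horizon $T$ can be guarded by making it stop and drop at the first crossing. This does not increase $K$ or $M$, and it increases $D(f)$ by at most $T\delta$.

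Call $\theta$ and $\theta'$ *close* if, with $g=\min(\theta,\theta')-f$,

$$g\ge\sqrt{8L}\qquad\text{or}\qquad|\theta-\theta'|\le\max\{T^{-1/2},g\}/(8\Lambda).$$

By Lemma 4 in the Appendix, close means give nearly the same law to the record. The same lemma splits $[f-T^{-1/2},\infty)$ into at most $\Lambda^2$ intervals, called *cells*, in each of which all points are close.

We first treat a model with finitely many types. There are $q$ sources. Their types $b=(b_1,\dots,b_q)$ are a uniformly random arrangement of a multiset that contains type $\beta\in\{1,\dots,B\}$ exactly $q_\beta$ times. Given $b$, the sources hold independent strings of bounded length, and the law of string $i$ depends only on $b_i$.

A procedure reads the strings symbol by symbol, switching between sources adaptively. It finally attaches a decision to each source. The *outcome* $\omega_i$ consists of this decision and the part of string $i$ that was read.

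**Lemma 1** *For every such procedure there is a randomized procedure for a single source, with outcome $\omega$, such that for all functions $\ell$ with values in $[0,1]$*

$$\sum_\beta q_\beta\,\mathbf E_\beta\,\ell(\beta,\omega)\le(1+\eta)\Big[\mathbf E\sum_i\ell(b_i,\omega_i)+\frac{B\log(q+1)}\eta\Big].$$

**Proof.** Add dummy steps to make the number of steps fixed. Let $Z_s$ be the history after $s$ steps, including the random seed, and let $Z$ be the final history. At step $s$ the procedure reads a symbol $\xi_s$ from a source $a_s$ determined by $Z_{s-1}$.

For each $i$ define a single-source procedure as follows. Run the given procedure with the real source in position $i$. Whenever another source is requested, draw $\xi_s$ from its conditional law given $Z_{s-1}$ in the $q$-source experiment. This requires no knowledge of the real type. Behaviour on null histories is arbitrary.

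Let $Q_i$ be the resulting law of type and history when the type is $\beta$ with probability $q_\beta/q$. Let $P_i$ be the law of $(b_i,Z)$ in the $q$-source experiment. These laws have the same initial distribution, and the same transitions at steps with $a_s=i$.

Let $\iota_{i,s}$ be the mutual information of $b_i$ and $\xi_s$ given the realized value of $Z_{s-1}$. The chain rule yields

$$\mathrm{KL}(P_i\|Q_i)=\sum_s\mathbf E\big[1_{[a_s\ne i]}\,\iota_{i,s}\big],\qquad I(b_i;Z)=\sum_s\mathbf E\,\iota_{i,s},\qquad I(b;Z)=\sum_s\mathbf E\,\iota_{a_s,s}.$$

The last identity holds because, given $Z_{s-1}$, the symbol $\xi_s$ depends on $b$ only through $b_{a_s}$. Consequently

$$\sum_i\mathrm{KL}(P_i\|Q_i)=\sum_iI(b_i;Z)-I(b;Z)\le\sum_iH(b_i)-H(b)\le B\log(q+1).\tag{8}$$

The first inequality is subadditivity of conditional entropy. The second holds because there are at least $(q+1)^{-B}e^{qH(b_1)}$ arrangements (Cover and Thomas (2006), Theorem 11.1.3).

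Now choose $i$ uniformly, and let $\bar P,\bar Q$ be the resulting laws of type and outcome. By convexity and data processing, $\mathrm{KL}(\bar P\|\bar Q)\le B\log(q+1)/q$. The variational inequality for the divergence gives

$$-\eta\,\mathbf E_{\bar P}\ell\le\mathrm{KL}(\bar P\|\bar Q)+\log\mathbf E_{\bar Q}e^{-\eta\ell}\le\mathrm{KL}(\bar P\|\bar Q)-(1-e^{-\eta})\,\mathbf E_{\bar Q}\ell .$$

Rearrange, multiply by $q$, and use $\eta/(1-e^{-\eta})\le1+\eta$. □

A related difference of informations for non-adaptive samples appears in Han and Niles-Weed (2024), Corollary 1.4.

Lemma 1 does not apply directly to (1), since $F$ may have $k$ different values, and a rule may resolve many of them. We remove this difficulty by extracting a common component from the laws in each cell. A similar device is used in the analysis of shuffling by Feldman, McMillan and Talwar (2021).

Fix a guard $(F^*,T)$ and run a rule on a uniformly random relabelling of $F$. We index alternatives by their position $j$ in $F$. Let $N_j$ be the number of observations at $j$, let $\sigma_j$ be its guard time, and put $\tau_j=\min(N_j,\sigma_j)$. We say that $j$ *passes* in the following two cases, and *fails* otherwise:

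* $N_j<\sigma_j$ and the rule retains $j$;
* $N_j\ge\sigma_j$ and the record of $j$ contains no $\dagger$.

**Lemma 2** *There is a guarded test such that*

$$\sum_jK(F_j)\le(1+O(\eta))\sum_j\mathbf P\{j\text{ passes}\}+O(\Lambda^3),$$

$$\sum_jM(F_j)\le(1+O(\eta))\sum_j\mathbf E\tau_j+O(\Lambda^3T),$$

$$\sum_{j\in A}D(F_j)\le(1+O(\eta))\sum_{j\in A}\mathbf P\{j\text{ fails}\}+O(\Lambda^3).$$

*The last inequality holds whenever $A$ consists of all $j$ with $F_j$ in a given union of cells.*

**Proof.** Let $R_\theta$ be the law of the record under mean $\theta$, and choose a point $\theta_\beta$ in each cell $\beta$. For $\theta$ in this cell, Lemma 4 shows that the negative part of $R_\theta-e^{-\eta}R_{\theta_\beta}$ has mass at most $2\delta$. Let $R'_\theta$ be the normalized positive part. Then $R_\theta$ is within total variation distance $2\delta$ of

$$e^{-\eta}R_{\theta_\beta}+(1-e^{-\eta})R'_\theta .$$

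Modify the experiment accordingly. Each $j$ is independently *marked* with probability $1-e^{-\eta}$. Its record is drawn from $R'_{F_j}$ if it is marked, and from $R_{\theta_\beta}$ otherwise. The censored observation and all later ones are then drawn from their conditional law given the record, under mean $F_j$. This changes the experiment by at most $2k\delta$ in total variation, which is absorbed by the error terms.

Condition on the information $G$ consisting of the marked indices, their labels and all their observations. Regard each remaining label as a source whose type is its cell. Its string is its record followed by the name of its cell. The types are uniformly arranged, so this is the model of Lemma 1.

The rule can be simulated in this model. When it exhausts a record, read the name of the cell and draw uniformly an unused unmarked index $j$ from that cell. Generate the censored and later observations under mean $F_j$. This gives the correct law because, given the cells, the indices within each cell are uniformly arranged and independent of the records. Attach the decision keep to the sources that pass.

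Lemma 1 now supplies a single-source procedure that depends on $G$. Once the record is exhausted, its decision is determined, so it need not read the name of the cell. It is therefore a guarded test.

Take for $\ell$ the indicator of keep, or $\tau/T$, or the indicator of drop restricted to the given cells. Since $B\log(q+1)/\eta\le\Lambda^3$,

$$\sum_\beta q_\beta\,\mathbf E^G_{\theta_\beta}\ell\le(1+\eta)\Big(\mathbf E\Big[\sum_j\ell_j\,\Big|\,G\Big]+\Lambda^3\Big).$$

Here $\ell_j$ is the value of $\ell$ at alternative $j$, and we have added the nonnegative terms of the marked alternatives on the right.

Suppose cell $\beta$ contains $k_\beta$ alternatives, of which $Y_\beta$ are marked. Then

$$(1-2\eta)k_\beta\le q_\beta+(Y_\beta-2\eta k_\beta)^+,\qquad\mathbf E(Y_\beta-2\eta k_\beta)^+\le\mathbf E\,2^{Y_\beta-2\eta k_\beta}\le(e/4)^{\eta k_\beta}\le1 .$$

Mix the tests over $G$. For the mixed test we may thus replace $q_\beta$ by $(1-2\eta)k_\beta$, at an additive cost of at most $\Lambda^2$. Finally, Lemma 4 lets us replace $\theta_\beta$ by each $F_j$ in the cell. □

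**Lemma 3** *Let $w$ be either $u(F,n)$ or $v(F,n)$, and let $m=w+\kappa$. There is a test of horizon $T_0\le2n/(\eta m)$ with*

$$\sum_iK(F_i)\le(1+O(\eta))m,\qquad\sum_iM(F_i)\le(1+O(\eta))n,\qquad D\le\alpha-4\eta\ \text{ on }[F^*,F_{[r]}].$$

**Proof.** Take a competitor of expected size at most $w+1$. It is either a valid rule run on a random relabelling, or a feasible test for (2) applied to each alternative separately. In the second case the conclusion of Lemma 2 is immediate, because the truncated outcomes already come from one guarded test. In both cases, if $F_j$ is lowered to $F^*$, then $j$ is excluded with probability at most $\alpha$.

Put

$$T=\Big\lfloor\min\Big\{\frac{\eta^2}{\Delta_{[r]}^2},\ \frac n{\eta m}\Big\}\Big\rfloor .$$

We first construct a test of horizon at most $n/(\eta m)$ that satisfies the first two bounds and has $D\le\alpha+O(\eta)$ on $[F^*,F_{[r]}]$.

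*Suppose $T\ge1$.* Use the test of Lemma 2. The bound on $M$ follows from $\sum_j\mathbf E\tau_j\le n$ and $\Lambda^3T\le\eta n$.

An alternative that passes is either retained by the competitor or observed $T$ times without a crossing. The expected number of the second kind is at most $n/T$. By (7) it is also at most $\#\{j:\Delta_j<\sqrt{8L/T}\}+k\delta$. Since $T$ is at least half the minimum that defines it, either $n/T\le2\eta m$ or

$$\sqrt{8L/T}\le4\sqrt L\,\Delta_{[r]}/\eta\le\Lambda\Delta_{[r]}.$$

Hence the expected number that pass is at most $w+\kappa+O(\eta m)$. This gives the bound on $K$.

Let $A$ consist of the indices in the cells that meet $[F^*,F_{[r]}]$. Then $|A|\ge r$, and $\Delta_j\le2\eta T^{-1/2}$ for $j\in A$. The event that $j$ fails involves at most $T$ observations at $j$. If $F_j$ is lowered to $F^*$, its probability is at most $\alpha+T\delta$ by (6). By (F1), its probability under $F$ is at most $\alpha+O(\eta)$.

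Since $\Lambda^3/|A|\le\eta$, Lemma 2 gives $D(F_j)\le\alpha+O(\eta)$ for some $j\in A$. By (F1) this extends to the whole interval.

*Suppose $T=0$.* Average over $j$ the probabilities that the competitor excludes $j$ unobserved, retains $j$ unobserved, or observes $j$. Call the averages $p_1,p_2,p_3$. The first probability does not depend on $F_j$, so $p_1\le\alpha$. Also $kp_2\le w+1$ and $kp_3\le n$.

If $n<\eta m$, take no observation and drop with probability $p_1$. The size is at most $w+1+\eta m$.

Otherwise $\Delta_{[r]}>\eta$. Drop with probability $p_1$ and keep with probability $p_2$. With probability $p_3$ take one observation, and drop exactly when it exceeds $F_{[r]}+\sqrt{2L}$. Then $D\le\alpha+\delta$ on the interval, and the cost is at most $n$. An alternative not counted by $\kappa$ has $F_j-F_{[r]}>(\Lambda-1)\eta\ge\sqrt{8L}$. The size is therefore at most $w+1+\kappa+k\delta$.

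*Lowering the level.* With probability $\rho$, run the test twice on fresh data and drop only if both runs drop. This doubles the horizon and multiplies $K$ and $M$ by at most $1+\rho$. It replaces $D$ by $D-\rho D(1-D)$, an increasing function of $D$. A suitable $\rho=O(\eta)$ gives the required level. □

For small $c$, Lemma 3 with $w=u(F,n)$ proves (4).

## 4 The allocation rule

An *interval test* of horizon $T$ has boundaries $-\infty\le\underline x_t\le\bar x_t\le\infty$ for $0\le t\le T$, with $\underline x_T=\bar x_T$. It continues while the sum of the observations lies in $(\underline x_t,\bar x_t)$. On stopping, it drops if the sum is at least $\bar x_t$, and keeps otherwise.

The rule estimates the data of (2) from a thin pilot sample and then applies the estimated solution. The pilot stage is a successive elimination as in Even-Dar, Mannor and Mansour (2006).

**Algorithm** (if $r\ge k$, report $S$):

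1. Put each alternative into a pilot set $\mathcal P$, independently with probability $p=\Lambda^{-6}$. All pilot alternatives are initially active.

2. In round $j=0,1,\dots$, take $\lceil\Lambda^4\rceil2^j$ new observations at each active $i$, and let $\hat F_i$ be their mean. Deactivate $i$ if $\hat F_i$ exceeds the smallest mean of the round by more than $2^{-j/2}$. Stop before the first round that would violate $2^j\le4n/(\eta r)$ or bring the number of pilot observations above $\eta n$.

3. If $\mathcal P$ is empty or no round was carried out, exclude each alternative with probability $\alpha-2\eta$ and stop. Otherwise let $j^*$ be the last round. Using the latest estimates, put
$$\hat T=2^{j^*},\qquad\hat f=\min_{i\in\mathcal P}\hat F_i,$$
and let $\hat\mu$ give mass $1/p$ to each $\hat F_i$, $i\in\mathcal P$.

4. Among mixtures of interval tests of horizon $\hat T$, solve
$$\left\|\begin{array}{l}\text{Minimize }\int K\,d\hat\mu\\ \text{such that }\int M\,d\hat\mu\le(1+\epsilon/2)n,\quad D(\hat f)\le\alpha-2\eta .\end{array}\right.$$
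Guard the solution with $(\hat f,\hat T)$.

5. Apply this test independently, with fresh observations, to every alternative in $S$. Report those that are kept. If the budget $(1+\epsilon)n$ runs out, also report all undecided alternatives.

The problem in step 4 is feasible, since one may keep without sampling. Its minimum is attained by Lemma 5, and we fix a measurable choice of minimizer.

**Proof of Theorem 1.** The budget holds by construction. It remains to prove validity and (3).

*The pilot stage.* Let $e_j=2^{-j/2}/(100\Lambda)$, and let $k(I)$ be the number of $F_i$ in an interval $I$. Let $\mathcal E$ be the event that every mean computed in every round $j$ is within $e_j$ of its expectation, and that

$$\big|\#\{i\in\mathcal P:F_i\in I\}-p\,k(I)\big|\le\eta p\,k(I)+\Lambda\qquad\text{for all intervals }I.\tag{9}$$

Intervals cut out at most $k^2$ nonempty subsets of $S$. By (F3) and the normal tail bound, $\mathbf P(\mathcal E^c)\le2\delta(k^2+kn)$. We work on $\mathcal E$.

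By (9), $\mathcal P$ is nonempty. Let $f_0=\min_{i\in\mathcal P}F_i$. At most $2\Lambda^7<r$ values lie below $f_0$, so

$$F^*\le f_0\le F_{[r]}.$$

A pilot alternative with value $f_0$ is never deactivated. Therefore:

* an alternative active in round $j\ge1$ has $F_i-f_0\le2\cdot2^{-j/2}$;
* an alternative deactivated in round $j$ has $\min(F_i,\hat F_i)\ge f_0+2^{-j/2}-2e_j$.

If step 4 is reached, it follows that $|\hat f-f_0|\le e_{j^*}$. It also follows that $F_i$ and $\hat F_i$ are close for the guard $(\hat f,\hat T)$, for every $i\in\mathcal P$. Indeed, if $i$ was sampled in the last round, the error is at most $\hat T^{-1/2}/(8\Lambda)$. If it was deactivated in an earlier round $j$, both numbers exceed $\hat f$ by at least $2^{-j/2}/2$, and they differ by at most $e_j$.

Let $\phi$ be $K$ or $M/\hat T$ for any test with this guard. Then

$$\int\phi\,d\hat\mu\le(1+O(\eta))\sum_i\phi(F_i)+O(\Lambda^9),\qquad\sum_i\phi(F_i)\le(1+O(\eta))\int\phi\,d\hat\mu+O(\Lambda^9).\tag{10}$$

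To see this, use Lemma 4 to replace $\hat F_i$ by $F_i$, and $F_i$ by a fixed point of its cell. Then apply (9) to each of the at most $\Lambda^2$ cells. The values outside all cells lie below $f_0$, so there are at most $2\Lambda^7$ of them and none belongs to the pilot set. Note also that $\Lambda^9\le\eta r$ and $\Lambda^9\hat T=O(\eta n)$.

*Validity.* By Lemma 5, the function $D$ of the test used in step 5 is nondecreasing. By (6) and (F1),

$$D(F^*)\le D(\hat f+e_{j^*})\le\alpha-2\eta+\hat T\delta+\frac1{100\Lambda}\le\alpha-\eta .$$

The exit in step 3 obeys the same bound, and running out of budget only enlarges $\hat S$. Since $\mathbf P(\mathcal E^c)\le\eta$, the rule is valid.

*The pilot reaches the required precision.* Take the test of Lemma 3 with $w=\min\{u,v\}$, and call it the comparison test. We claim that if $T_0\ge1$, then step 4 is reached with $\hat T\ge T_0$.

Put $h(\theta)=T_0$ for $\theta\le F_{[r]}$, and $h(\theta)=\min\{T_0,1+(\theta-F_{[r]})^{-2}\}$ otherwise. Under the comparison test, only $O(m)$ alternatives have $K(F_i)>1/4$. For all others, (5) with $\theta_0=F_{[r]}$ gives $h(F_i)\le8M(F_i)$. Hence

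$$\sum_ih(F_i)=O(mT_0+n)=O(n/\eta),$$

which is at most $\Lambda n$.

Let $j_0$ be such that $T_0\le2^{j_0}<2T_0$. Then $2^{j_0}\le4n/(\eta r)$. If $i$ is active in a round $j\le j_0$, then $2^j\le4h(F_i)$. So the rounds up to $j_0$ require at most $16\Lambda^4h(F_i)$ observations at $i$.

The level sets $\{h>x\}$ are intervals. Integrating (9) over $0<x<T_0$ bounds the total requirement by

$$16\Lambda^4\Big(2p\sum_ih(F_i)+\Lambda T_0\Big)\le\frac{32n}\Lambda+\frac{32\Lambda^5n}{\eta r}\le\eta n .$$

This proves the claim.

*The size.* If the rule stops in step 3, then $T_0=0$. The comparison test then has size at least $(1-\alpha+4\eta)k$, which exceeds the expected size of our set.

Otherwise, guard the comparison test with $(\hat f,\hat T)$. The point $\hat f$ lies within $e_{j^*}$ of $[F^*,F_{[r]}]$. So (F1) and (6) give $D(\hat f)\le\alpha-2\eta$. By (10), for small $c$, this test also satisfies

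$$\int M\,d\hat\mu\le(1+\epsilon/2)n,\qquad\int K\,d\hat\mu\le(1+O(\eta))m .$$

By Lemma 5 a mixture of interval tests does at least as well. Hence the solution of step 4 satisfies these two bounds, and so does its guarded version. Applying (10) to that version gives

$$\sum_iK(F_i)\le(1+O(\eta))m,\qquad\sum_iM(F_i)\le(1+\epsilon/2+O(\eta))n .$$

Given the pilot stage, the stopping times in step 5 are independent and bounded by $\hat T$, and $\Lambda\hat T\le\eta n$. By (F3), for small $c$, the budget runs out with probability at most $2\delta$. This event and $\mathcal E^c$ contribute at most $\eta$ to $\mathbf E_F|\hat S|$. Thus $\mathbf E_F|\hat S|\le(1+O(\eta))m$, which is (3) for small $c$. □

## 5 Isolated optima

The construction adapts the multiscale family of Carpentier and Locatelli (2016).

**Proof of Theorem 2.** Let $k$ be large and $J=\lfloor\frac12\log_8\log k\rfloor$. Let $G\in\mathbf R^k$ have $k_j=\lfloor2^{-j}k\rfloor$ entries equal to $4^{-j}$, for $1\le j\le J$. Its remaining $k_0\ge2^{-J}k$ entries are $0$. Put

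$$A_j=8^{J-j}\sqrt{\log k},\qquad n=C_1k\,8^J\sqrt{\log k}=C_1k\,8^jA_j,$$

where $C_1$ is a large absolute constant. Then $\sqrt{\log k}\le A_j\le\log k$. Let $F^j$ be any vector obtained from $G$ by changing one entry $4^{-j}$ to $-4^{-j}$.

*A rule tailored to $F^j$.* Write $d=4^{-j}$, $A=A_j$ and $T=\lceil d^{-2}(\log k)^2\rceil$. Sample each alternative until $\sum_{s\le t}(X_s+d/2)>A/d$, in which case it is dropped, or until it has survived $T$ observations. Report the survivors if all this finishes within $n$ observations and some survivor has sample mean at most $-7d/8$. Otherwise report $S$.

A normal random walk with drift $-\nu<0$ ever exceeds $x>0$ with probability at most $e^{-2\nu x}$. So if $F^*\le-3d/4$, a minimizer is dropped with probability at most $e^{-A/2}\le\alpha$. If $F^*>-3d/4$, the rule reports $S$ except with probability $ke^{-Td^2/128}\le\alpha$. Hence the rule is valid.

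Under $F^j$, the minimizer is dropped with probability at most $e^{-A}$. Its sample mean exceeds $-7d/8$ with probability at most $e^{-Td^2/128}$.

Consider an alternative with value $\theta\ge0$, and put $\nu=\theta+d/2$. It survives $t\ge2A/(d\nu)$ observations with probability at most $e^{-t\nu^2/8}$. Its expected cost is therefore $O(A/(d\nu))$, and it survives to time $T$ with probability at most $e^{-Td^2/32}$.

The total expected cost is

$$O\Big(T+\sum_{l\le j}2^{-l}k\cdot A\,4^{j+l}+2^{-j}k\cdot A\,16^j\Big)=O(k\,8^jA).$$

By Hoeffding's inequality, the cost exceeds its mean by $k$ with probability at most $e^{-2k/T^2}$. For large $C_1$ we conclude that

$$u(F^j,n)\le ke^{-A_j}+2\le3ke^{-A_j}.\tag{11}$$

*An arbitrary rule.* Take a valid rule with budget $nJ/(24C_1)$. Under $G$ it retains each of the $k_0$ minimizers with probability at least $1/2$. So the event $E=\{|\hat S|\ge k_0/4\}$ has $\mathbf P_G(E)\ge1/3$.

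For some $j$, the alternatives with value $4^{-j}$ together receive at most $n/(24C_1)$ observations in expectation under $G$. Let $F^j$ be obtained by changing the one with the fewest. By (F2), the divergence of the experiment under $G$ from that under $F^j$ is at most

$$2\cdot16^{-j}\,\frac{n}{24C_1k_j}\le\frac{A_j}6 .$$

Data processing gives $\mathbf P_G(E)\log(1/\mathbf P_{F^j}(E))\le A_j/6+\log2$. Therefore $\mathbf P_{F^j}(E)\ge e^{-A_j/2}/8$. Together with (11),

$$\frac{\mathbf E_{F^j}|\hat S|}{u(F^j,n)}\ge\frac{2^{-J}e^{A_j/2}}{96}\ge\exp\!\big(\tfrac13\sqrt{\log k}\big).$$

Since $J\ge\frac15\log\log k$, we may take $c_0=1/(120C_1)$. □

## 6 Appendix: Properties of guarded tests and interval tests

**Lemma 4** *Fix a guard $(f,T)$.*

*(i) If $\theta,\theta'$ are close and $\psi$ is a $[0,1]$-valued function of the record, then $\mathbf E_\theta\psi\le e^\eta\,\mathbf E_{\theta'}\psi+2\delta$. In particular this applies to $K$, $D$ and $M/T$ for every guarded test.*

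*(ii) The half-line $[f-T^{-1/2},\infty)$ splits into at most $\Lambda^2$ intervals of pairwise close points. Those that meet $[f-T^{-1/2},f+T^{-1/2})$ have length at most $T^{-1/2}/(8\Lambda)$.*

**Proof.** (i) Let $g=\min(\theta,\theta')-f$. If $g\ge\sqrt{8L}$, then by (7) the record is the single symbol $\dagger$ with probability at least $1-\delta$ under both means.

Otherwise put $t=T$ if $g\le T^{-1/2}$, and $t=\lceil8L/g^2\rceil\le16L/g^2$ if not. In both cases

$$\mathbf P_\theta\{\sigma>t\}\le\delta,\qquad x:=|\theta-\theta'|\sqrt t\le\frac\eta{2\sqrt L}.$$

Under $\theta$, the log likelihood ratio of the first $t$ observations is $N(x^2/2,x^2)$. Since $x^2/2+x\sqrt{2L}\le\eta$, it exceeds $\eta$ with probability at most $\delta$. Change the measure outside these two exceptional events.

(ii) Cut $[f-T^{-1/2},f+T^{-1/2})$ into $\lceil16\Lambda\rceil$ equal parts. Continue with endpoints whose distances from $f$ grow by the factor $1+1/(8\Lambda)$ until they reach $\sqrt{8L}$, and finish with a half-line. Since $\log(8LT)\le L$, the number of parts is $O(\Lambda L)$, which is at most $\Lambda^2$ for small $c$. □

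The next lemma is a classical monotonicity argument in the spirit of Sobel (1953). We include the proof because the sampling cost here is weighted by $\mu$.

**Lemma 5** *Let $\mu$ be a nonzero measure with finite support in $[f,\infty)$. To a test of horizon $T$ assign the vector $\big(D(f),\int K\,d\mu,\int M\,d\mu\big)$.*

*(i) The vectors of mixtures of interval tests form a compact convex set. For every test, this set contains a vector that is no larger in any coordinate.*

*(ii) For mixtures of interval tests, and for their guarded versions, $D$ is nondecreasing.*

**Proof.** (i) Assume $f=0$. There are three possible actions at time $0$, and the vector depends continuously on the later boundaries in $[-\infty,\infty]$. So the vectors of interval tests form a compact set, and their convex hull is compact.

By separation and continuity in the weights, it suffices to show that for $\lambda_0,\lambda_1>0$ an interval test minimizes

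$$\lambda_0D(0)+\int K\,d\mu+\lambda_1\int M\,d\mu=\mathbf E_0\Big[\lambda_01_{[\text{drop}]}+g_\tau(S_\tau)1_{[\text{keep}]}+\lambda_1\sum_{t<\tau}g_t(S_t)\Big].$$

Here $S_t$ is the sum of the first $t$ observations, and $g_t(x)=\int e^{\theta x-\theta^2t/2}\,d\mu(\theta)$ is nondecreasing in $x$.

With $\zeta$ standard normal, backward induction gives the continuous value functions

$$W_T=\min\{\lambda_0,g_T\},\qquad W_t(x)=\min\{\lambda_0,\ g_t(x),\ \lambda_1g_t(x)+\mathbf EW_{t+1}(x+\zeta)\}.$$

Each $W_t$ is nondecreasing. The ratios $V_t=W_t/g_t$ satisfy $V_T=\min\{\lambda_0/g_T,1\}$ and

$$V_t(x)=\min\{\lambda_0/g_t(x),\ 1,\ \lambda_1+\mathbf EV_{t+1}(x+\Theta_{t,x}+\zeta)\},$$

where $\Theta_{t,x}$ is independent of $\zeta$ and has law proportional to $e^{\theta x-\theta^2t/2}\,d\mu(\theta)$. This law increases stochastically with $x$, so each $V_t$ is nonincreasing.

Dropping is therefore optimal on the upper half-line $\{W_t=\lambda_0\}$, keeping on the lower half-line $\{V_t=1\}$, and continuing in between. This is an interval test.

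(ii) Raise every observation by the same amount. Suppose the original path is dropped at time $t$. It avoided the lower boundary before $t$, so the raised path does too. The raised path reaches the upper boundary, or a crossing, no later than $t$, and is also dropped. □
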